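# Generic convergence to equilibrium for wave equations with non-vanishing damping, and its failure under slow damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the semilinear damped wave equation on a bounded domain, with a $C^1$ nonlinearity subject to the usual growth condition (at most cubic in dimension three). If the damping coefficient $a(t)$ lies between two positive constants, we prove that every bounded solution converges to a single equilibrium with non-negative linearization, unless its initial datum belongs to a countable union of Lipschitz hypersurfaces. If the energy is also coercive, convergence holds on an open dense set of data. This extends Lions' generic convergence theorem for the heat equation to an equation without a comparison principle. The same results hold for an implicit scheme with small variable steps, when the derivative of the nonlinearity is bounded from below. In contrast, for every non-increasing damping which tends to $0$ and satisfies $a(t)\ge c(1+t)^{-\beta}$ with $\beta<1$, we construct a smooth wave equation on an interval with an open set of bounded non-convergent solutions.

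Mathematics Subject Classification: 35B40, 35L71, 37L15, 34D05, 65M12.

Key words: damped wave equation, generic convergence, single limit-point convergence, principal eigenvalue, asymptotically small dissipation, variable time-step, implicit scheme.

## 1 Introduction

This paper deals with the large time behavior of the equation

$$u_{tt}+a(t)u_t-\Delta u+f(x,u)=0,\qquad t\ge0,\ x\in\Omega, \tag{1}$$

on a bounded connected domain, with Dirichlet or Neumann boundary conditions. The coefficient $a\ge 0$ is bounded and measurable. The function $f$ is $C^1$ in $u$ and satisfies the growth condition of example 2.1. Like its space discretizations, (1) has the form

$$\ddot u+a(t)\dot u+\nabla F(u)=0. \tag{2}$$

For constant $a>0$, a bounded solution of (1) approaches the set of equilibria. It converges to one of them if $\Omega$ is an interval (Hale and Raugel [11]) or if $f$ is analytic (Haraux and Jendoubi [12]). It also does so for a generic choice of $f$ (see [5]). For a given smooth $f$, convergence may fail, as shown by Jendoubi and Poláčik [17]. For slowly decaying damping in finite dimension, convergence was proved in [13], and by Horsin and Jendoubi [16] for an implicit scheme with variable steps. Both works assume a Łojasiewicz inequality, a restriction on the decay of $a$, and that all critical points are minimizers.

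The introduction of [16] contrasts two facts about non-analytic potentials. Lions [20] proved that solutions of the semilinear heat equation converge for generic initial data. On the other hand, a smooth gradient system may have an open set of non-convergent bounded trajectories [15]. We ask which behavior holds for (1), and whether the answer depends on the decay of the damping.

Lions' theorem has grown into the theory of strongly monotone systems [14, 22, 8], which rests on the comparison principle. Second order dynamics preserve an order in overdamped regimes (see [1]), but (1) has no such structure in general. Stable manifold arguments do not replace it. They show that few trajectories *converge* to an unstable equilibrium [10, 19, 21], and they do not address a trajectory which drifts along a continuum of such equilibria. To our knowledge, generic convergence for (1) with an arbitrary fixed $f$ was not known, even for constant $a$.

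Our main result (theorem 3.7) says that Lions' theorem holds for (1) as soon as $\inf a>0$. Outside a countable union of Lipschitz hypersurfaces of initial data, every bounded solution converges to a single equilibrium whose linearized operator is non-negative. The exceptional set is meagre, and null for every non-degenerate Gaussian measure. For coercive energies, the convergent data contain an open dense set. The theorem also covers the scheme of [16], for small steps and $\partial_uf$ bounded from below. Its first part extends to a localized damping which stabilizes the linear equation exponentially, for those precompact solutions which approach the equilibria.

The main step is a change of unknown. Near an unstable equilibrium, we divide the difference of two solutions by the growth factor of the most unstable mode. The linearized equation becomes a wave equation with *larger* damping and a *non-negative* operator, whose kernel is a line. This yields expanding cones along any compact set of unstable equilibria, however the Morse index varies along it. These cones play the role that exponential separation [23] plays for parabolic equations, where exceptional Lipschitz hypersurfaces also appear [24].

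We then prove that slow damping destroys the result (theorem 4.1). Let $a$ be non-increasing, tend to $0$, and satisfy the lower bound $a(t)\ge c(1+t)^{-\beta}$, $\beta<1$, of [16]. There is a smooth $f(u)$, depending on $a$, for which the Neumann problem on an interval has an open set of non-convergent solutions, although all its equilibria are minimizers. The non-convergent examples of [6] require $\int_0^\infty\exp(-\int_0^ta)\,dt=\infty$, whereas this integral is finite here. For convex potentials and $a(t)=(1+t)^{-\beta}$, convergence is known [7].

Section 2 presents the setting and the scheme. Section 3 proves generic convergence, and section 4 treats slow damping.

## 2 Setting and existence of the variable time-step scheme

Let $H$ be a real separable Hilbert space, possibly of finite dimension, with norm $\|\cdot\|$. Let $\mathcal L\ge0$ be self-adjoint with compact resolvent. We set $V=D(\mathcal L^{1/2})$ and $\|u\|_V^2=\langle\mathcal Lu,u\rangle+\|u\|^2$. The norm of $X=V\times H$ is denoted by $|\cdot|$. The potential and the energy are

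$$F(u)=\tfrac12\langle\mathcal Lu,u\rangle+G(u),\qquad E(u,v)=\tfrac12\|v\|^2+F(u),$$

where $G\in C^1(V)$ and

$$g:=G'\ \text{ is a } C^1 \text{ map from } V \text{ to } H,\ \text{ with } g' \text{ bounded on bounded sets.} \tag{3}$$

Let $\mathcal S=\{\phi\in V:\ \mathcal L\phi+g(\phi)=0\}$. Closed bounded subsets of $\mathcal S$ are bounded in $D(\mathcal L)$, hence compact in $V$. For $\phi\in\mathcal S$, the eigenvalues $\lambda_1(\phi)\le\lambda_2(\phi)\le\cdots$ of $A_\phi=\mathcal L+g'(\phi)$ are continuous in $\phi$ by the min-max principle. (If $\dim H=1$, put $\lambda_2=+\infty$.) We call $\phi$ *stable* if $\lambda_1(\phi)\ge0$, and *unstable* otherwise. Throughout we assume (3) and

$$\forall\phi\in\mathcal S\qquad\lambda_1(\phi)<\lambda_2(\phi). \tag{4}$$

**Example 2.1.** Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain, $H=L^2(\Omega)$, and $\mathcal L=-\Delta$ with Dirichlet or Neumann conditions. Let $f$ and $\partial_uf$ be continuous on $\overline\Omega\times\mathbb R$, with

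$$|\partial_uf(x,u)|\le C(1+|u|^p),\qquad p>0,\quad (N-2)p\le2.$$

Then $g(u)=f(\cdot,u)$ satisfies (3), because $V\subset L^{2p+2}$.

Condition (4) is automatic. Equilibria are locally bounded by elliptic regularity, so $A_\phi$ is a Schrödinger operator with locally bounded potential. If $e$ is a first eigenfunction, so is $|e|$, which is positive by Harnack's inequality. Hence two first eigenfunctions cannot be orthogonal. The same argument applies after adding a bounded function to the potential.

**Example 2.2.** Let $H=\mathbb R^d$, $\mathcal L=0$ and $F\in C^2$. By the Perron–Frobenius theorem, (4) holds if the Hessian is irreducible with non-positive off-diagonal entries. This includes the standard finite difference discretizations of (1).

We study three problems for $z=(u,v)$.

**(P1)** Equation (2), with $v=\dot u$, $a$ measurable and $0\le a(t)\le a_1$.

**(P2)** For the same $a$, the scheme of [16],

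$$\frac{u_{n+1}-u_n}{\Delta t_n}=v_{n+1},\qquad\frac{v_{n+1}-v_n}{\Delta t_n}=-a(t_{n+1})v_{n+1}-\nabla F(u_{n+1}). \tag{5}$$

Here $0=t_0<t_1<\cdots$, $t_n\to\infty$ and $\Delta t_n=t_{n+1}-t_n$. For this problem we always assume that, for some $c_F\ge 0$,

$$\langle g'(u)w,w\rangle\ge-c_F\|w\|^2\quad(u,w\in V),\qquad\Delta t_n\le1,\qquad c_F(\Delta t_n)^2\le\tfrac14. \tag{6}$$

**(P3)** The wave equation of example 2.1, with $a(t)$ replaced by a continuous function $a(x)\ge0$ on $\overline\Omega$.

We say that the damping is *effective* in the following cases:

- for (P1), if $a_0:=\inf a>0$;
- for (P2), if $a_0>0$ and $c_F\Delta t_n\le a_0$ for all $n$;
- for (P3), if the semigroup of $w_{tt}+a(x)w_t-\Delta w+w=0$ is exponentially stable on $X$. In smooth domains this follows from the geometric control condition [3].

The set of times $\mathbb T$ is $[0,\infty)$, or $\{t_n\}$ for (P2). In the latter case we write $z(t_n)=(u_n,v_n)$, and $\int_{t_m}^{t_n}\psi$ stands for $\sum_{m\le k<n}\Delta t_k\,\psi(t_{k+1})$. We denote by $\Phi(t,s)$ the map $z(s)\mapsto z(t)$.

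**Proposition 2.3.** *For $s\le t$ in $\mathbb T$, the map $\Phi(t,s)$ is $C^1$ on its domain, which is open in $X$, and its derivative has dense range at every point. For (P1) and (P2) with effective damping,*

$$E(z(t))+\frac{a_0}2\int_s^t\|v\|^2\le E(z(s)). \tag{7}$$

*Proof.* In continuous time this is the standard theory of mild solutions. The derivative is onto because the linearized equation can be solved backwards.

For (P2), write $h=\Delta t_n$ and $a=a(t_{n+1})$. One step amounts to solving

$$(1+ha)u_{n+1}+h^2\nabla F(u_{n+1})=(1+ha)u_n+hv_n.$$

By (6), the left side is the derivative of a strongly convex $C^2$ function on $V$. It is therefore a $C^1$ diffeomorphism from $V$ onto $V'$, and the step is a $C^1$ map on $X$. Solving the linearized step backwards shows that its range contains $D(\mathcal L)\times V$.

Finally, pair the second equation of (5) with $u_{n+1}-u_n$. Using the convexity of $F+\frac{c_F}2\|\cdot\|^2$ we obtain, as in [16],

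$$E(z(t_{n+1}))-E(z(t_n))\le-h\left(a-\tfrac12c_Fh\right)\|v_{n+1}\|^2.\qquad\square$$

A global solution is *quasiconvergent* if its range is precompact and its $\omega$-limit set lies in $\mathcal S\times\{0\}$. We then identify this set with a subset of $\mathcal S$. It is compact and connected. For (P2), connectedness follows because $z(t_{n+1})-z(t_n)$ tends to $0$ in $H\times H$, hence in $X$.

The next proposition is a form of the energy method for compactness (see [2]).

**Proposition 2.4.** *Consider (P1) or (P2) with effective damping. Let $(z_j)$ be a uniformly bounded sequence of global solutions, and let $T_j\in\mathbb T$ satisfy*

$$E(z_j(T_j))-\lim_{t\to\infty}E(z_j(t))\longrightarrow0.$$

*If $r_j\in\mathbb T$ and $r_j\ge T_j+4$, then a subsequence of $(z_j(r_j))$ converges in $X$ to a point of $\mathcal S\times\{0\}$. In particular, bounded global solutions are quasiconvergent.*

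*Proof.* By (7), $\int_{T_j}^\infty\|v_j\|^2\to0$. So we can choose $s_j,s_j'\in\mathbb T\cap[r_j-4,r_j]$ with $s_j'-s_j\ge1$ such that $v_j(s_j)$ and $v_j(s'_j)$ tend to $0$. Along a subsequence, $u_j(r_j)\rightharpoonup\phi$ in $V$. Then $u_j\to\phi$ strongly in $H$ and weakly in $V$, uniformly on $[s_j,r_j]$.

Pair the equation with $u_j-\phi$ and integrate, or sum, by parts on $[s_j,s_j']$. The terms containing the velocity tend to $0$. So do those containing $\langle g(u_j),u_j-\phi\rangle$ and $\langle\mathcal L\phi,u_j-\phi\rangle$. Hence

$$\int_{s_j}^{s_j'}|z_j-(\phi,0)|^2\longrightarrow0.$$

Integrating the equation on the same interval now gives $\phi\in\mathcal S$. The monotonicity of the energy gives $\limsup E(z_j(r_j))\le F(\phi)$. Since $g$ is bounded in $H$ on bounded sets, $G(u_j(r_j))\to G(\phi)$. Thus $\limsup|z_j(r_j)|\le\|\phi\|_V$, and $z_j(r_j)\to(\phi,0)$ strongly. $\square$

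## 3 Asymptotics for generic initial data

We begin with a consequence of (4) which is classical for parabolic equations.

**Lemma 3.1.** *A connected subset of $\mathcal S$ which contains a stable equilibrium consists of stable equilibria. If it has more than one point, then $\lambda_1=0$ on it.*

*Proof.* Suppose that the set has more than one point. None of its points is isolated, so by the inverse function theorem $0$ is an eigenvalue of $A_\phi$ at each of them. By (4), the conditions $\lambda_1\ge0$, $\lambda_1=0$ and $\lambda_2>0$ are then equivalent on this set. The first is closed and the last is open. $\square$

We need a standard linear estimate, with explicit dependence on the damping.

**Lemma 3.2.** *Let $S=\mathcal L+B$, where $B:V\to H$ is bounded and symmetric. Assume that $\ker S=\mathbb Re$ and $\langle Sy,y\rangle\ge\lambda\|Py\|^2$, where $\lambda>0$ and $P$ is the orthogonal projection onto $e^\perp$. Let $b(t)$ be a measurable family of symmetric operators on $H$ with $0<b_0\le b(t)\le b_1$. Consider a solution of*

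$$\dot y=r,\qquad\dot r+br+Sy=\vartheta, \tag{8}$$

*or of its implicit discretization with steps at most $2$, and put $J^2=\|r\|^2+\langle Sy,y\rangle$. There is $c=c(\lambda,b_1)>0$ such that, if $\|\vartheta\|\le cb_0J$ on $[s,t]$, then*

$$J(t)\le2e^{-cb_0(t-s)}J(s).$$

*Proof.* Choose $\varepsilon>0$ with $\varepsilon b_1\le\sqrt\lambda$ and $\varepsilon(1+b_1^2/(2\lambda))\le1$. The quadratic form $Q=J^2+\varepsilon b_0\langle Py,r\rangle$ lies between $J^2/2$ and $3J^2/2$. Moreover,

$$\begin{aligned}\dot Q&=-2\langle br,r\rangle+2\langle\vartheta,r\rangle+\varepsilon b_0\big(\|Pr\|^2-\langle Sy,y\rangle-\langle Py,br\rangle+\langle Py,\vartheta\rangle\big)\\&\le-\tfrac12\varepsilon b_0J^2+3\|\vartheta\|J.\end{aligned}$$

If $c\le\varepsilon/12$, then $\dot Q\le-\varepsilon b_0Q/6$.

For a step $h$ of the scheme, the convexity of $Q$ bounds $Q_{n+1}-Q_n$ by $h$ times the same expression at the new state. So $(1+h\varepsilon b_0/6)Q_{n+1}\le Q_n$. In both cases the result follows after decreasing $c$. $\square$

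Let $L_\phi(t,s)$ be the derivative of $\Phi(t,s)$ at $(\phi,0)$. The next lemma is the central step. Its first case needs no lower bound on $a$.

**Lemma 3.3.** *Let $\mathcal K$ be either*

*(i) a compact set of unstable equilibria, or*

*(ii) a single equilibrium with $\lambda_1=0$, the damping being effective.*

*There are constants $c,C>0$ and, for $\phi\in\mathcal K$, numbers $\Pi=\Pi_\phi(t,s)$ and vectors $\mathbf e_\phi(t)=(e_\phi,\sigma_\phi(t)e_\phi)$ with $\|e_\phi\|=1$ and $|\mathbf e_\phi(t)|\le C$, such that $L_\phi(t,s)\mathbf e_\phi(s)=\Pi\,\mathbf e_\phi(t)$. Moreover, for every $\zeta\in X$ one can write*

$$L_\phi(t,s)\zeta=\Pi\,\big(\mu\,\mathbf e_\phi(t)+\zeta'\big),\qquad|\mu|\le C|\zeta|,\quad|\zeta'|\le Ce^{-c(t-s)}|\zeta|. \tag{9}$$

*In case (i), we have $c\le\sigma_\phi\le C$ and $e^{c(t-s)}\le\Pi\le e^{C(t-s)}$, and $\phi\mapsto\mathbf e_\phi(t)$ is continuous up to sign, uniformly in $t$. In case (ii), $\sigma_\phi=0$, $\Pi=1$, and $e_\phi$ spans $\ker A_\phi$.*

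*Proof.* Let $(w,q)$ solve the linearized problem. We look for a change of unknown

$$w=\Pi\,y,\qquad q=\Pi\,(r+\sigma y). \tag{10}$$

In continuous time, take $\Pi=\exp\int_s^t\sigma$. Then $(y,r)$ solves (8) with $\vartheta=0$ and

$$b=a+2\sigma,\qquad S=A_\phi+\dot\sigma+\sigma^2+a\sigma.$$

*Case (i) for (P1).* Put $m=-\lambda_1(\phi)>0$ and define $\sigma$ by

$$\dot\sigma+\sigma^2+a\sigma=m,\qquad\sigma(0)=\sqrt m.$$

Then $S=A_\phi-\lambda_1(\phi)$. The function $\sigma$ stays in $[\sigma_-,\sqrt m]$, where $\sigma_-$ is the positive root of $\sigma^2+a_1\sigma=m$. Hence $c\le\sigma\le C$ on $\mathcal K$.

If $\tilde\sigma$ corresponds to $\tilde m$, then $D=\sigma-\tilde\sigma$ satisfies $\dot D=m-\tilde m-(a+\sigma+\tilde\sigma)D$. Therefore

$$\sup|D|\le\max\big(|D(0)|,\ |m-\tilde m|/c\big). \tag{11}$$

*Case (i) for (P2).* Write $h=\Delta t_n$ and $a=a(t_{n+1})$. By (6), $m\le c_F$ and $h^2m\le1/4$. Define

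$$\sigma_0=\sqrt m,\qquad\sigma_{n+1}=\frac{\sigma_n+hm}{1+ha+h\sigma_n}.$$

The right side increases with $\sigma_n$ and maps $[\sigma_-,\sqrt m]$ into itself. In particular $h\sigma_{n+1}\le1/2$. Estimate (11) still holds, because

$$(1+ha+h\sigma_n)D_{n+1}=(1-h\tilde\sigma_{n+1})D_n+h(m-\tilde m).$$

Let $\Pi$ be the product of the factors $(1-h\sigma_{n+1})^{-1}$ over the steps from $s$ to $t$. Each factor lies between $e^{h\sigma_{n+1}}$ and $e^{2h\sigma_{n+1}}$. With $\hat h=h/(1-h\sigma_{n+1})\in[h,2h]$, substituting (10) gives exactly

$$y_{n+1}-y_n=\hat h\,r_{n+1},\qquad r_{n+1}-r_n=-\hat h\big[(a+\sigma_n+\sigma_{n+1})r_{n+1}+(A_\phi+m)y_{n+1}\big].$$

This is the implicit discretization of (8), with steps $\hat h$ and $S=A_\phi-\lambda_1(\phi)$.

*Case (i) for (P3).* The first eigenvalue of $A_\phi+\sigma^2+\sigma a(x)$ is negative at $\sigma=0$, and increases strictly and continuously to $+\infty$. Take for $\sigma$ its unique positive zero, which is continuous in $\phi$. This eigenvalue is simple by example 2.1.

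*Conclusion in case (i).* In all three problems, $S\ge0$ has a one-dimensional kernel, spanned by a unit vector $e_\phi$. These vectors are bounded in $D(\mathcal L)$. By simplicity, they depend continuously on $\phi$ in $V$, up to sign. By compactness, the second eigenvalue of $S$ is bounded from below on $\mathcal K$ by a positive constant. It follows that $\langle Sy,y\rangle$ is uniformly equivalent to $\|Py\|_V^2$. The new damping $b$ is bounded, and is at least $2c$.

Lemma 3.2 therefore gives, with new constants,

$$\|r(t)\|+\|Py(t)\|_V\le Ce^{-c(t-s)}|\zeta|.$$

Integrating $\dot y=r$ shows that $\mu=\langle y(t),e_\phi\rangle$ satisfies $|\mu|\le C|\zeta|$. This is (9), with $\zeta'=(Py,\,r+\sigma Py)$. The constant solution $(y,r)=(e_\phi,0)$ gives the formula for $L_\phi(t,s)\mathbf e_\phi(s)$.

*Case (ii).* For (P1) and (P2), the preceding argument applies with $\sigma=0$, $S=A_\phi$ and $b=a\ge a_0$.

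For (P3), multiplication by $1-\partial_uf(\cdot,\phi)\in L^{(2p+2)/p}$ is compact from $V$ to $H$. Thus the generator of $L_\phi$ is a compact perturbation of the generator of an exponentially stable semigroup. By [9, Section V.3], $L_\phi$ is the sum of an exponentially decaying part and a finite-dimensional part, the latter associated with the eigenvalues $\nu$ such that $\operatorname{Re}\nu\ge0$.

A corresponding eigenfunction with $\|w\|=1$ satisfies

$$\nu^2+\nu\int a|w|^2+\langle A_\phi w,w\rangle=0.$$

Hence $\nu=0$ or $aw=0$. The second alternative contradicts elliptic unique continuation, since $a\not\equiv0$. The eigenvalue $0$ is algebraically simple, because $A_\phi w+ae_\phi=0$ would imply $\int ae_\phi^2=0$. This proves (9). $\square$

**Lemma 3.4.** *Let $\mathcal K$ be as in lemma 3.3, and let $T,\varepsilon>0$. There is $\delta>0$ with the following property. If $\phi\in\mathcal K$, $s\le t\le s+T$, and $z,\tilde z$ lie within $\delta$ of $(\phi,0)$, then both solutions exist up to time $t$ and*

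$$|\Phi(t,s)\tilde z-\Phi(t,s)z-L_\phi(t,s)(\tilde z-z)|\le\varepsilon|\tilde z-z|.$$

*Proof.* By (9), $\|L_\phi(t,s)\|\le M$ for all such $\phi,s,t$. Take $\varepsilon'>0$ with $MT\varepsilon'\le1/2$ and $2M^2T\varepsilon'\le\varepsilon$. By compactness there is $\rho>0$ such that $\|g'(u)-g'(\phi)\|\le\varepsilon'$ whenever $\phi\in\mathcal K$ and $\|u-\phi\|_V\le\rho$.

Suppose that both solutions stay within $\rho$ of $(\phi,0)$. By the continuous or discrete Duhamel formula, their difference $\zeta$ satisfies

$$|\zeta(t)-L_\phi(t,s)\zeta(s)|\le MT\varepsilon'\sup_{[s,t]}|\zeta|.$$

This gives $\sup|\zeta|\le2M|\zeta(s)|$, and then the stated estimate.

The same bound, with one solution equal to $(\phi,0)$, shows by continuity that the supposition holds when $2M\delta<\rho$. One uses continuity in time for (P1) and (P3), and continuity along the segment of data from $(\phi,0)$ to $z$ for (P2). $\square$

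For autonomous problems, the next proposition is a case of the theorem of Hale and Raugel [11]. We give a proof which allows variable damping and steps.

**Proposition 3.5.** *Assume that the damping is effective. If the $\omega$-limit set of a quasiconvergent solution contains an equilibrium $\phi$ with $\lambda_2(\phi)>0$, then the solution converges.*

*Proof.* Suppose that the $\omega$-limit set has more than one point. Then $\phi$ is not isolated in $\mathcal S$, so $\lambda_1(\phi)=0$. The implicit function theorem, applied to $P\nabla F(u)=0$, shows that the equilibria near $\phi$ lie on a $C^1$ curve. Being connected, the $\omega$-limit set contains an arc of this curve.

Replace $\phi$ by an interior point of the arc, and let $\Sigma\subset X$ be the arc with zero velocity. By lemma 3.1 we still have $\lambda_1(\phi)=0$. The tangent to $\Sigma$ at $(\phi,0)$ is spanned by $\mathbf e=(e_\phi,0)$.

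Choose $T$ with $Ce^{-cT}\le1/8$ in (9). For $z$ close to $(\phi,0)$, let $\pi$ be a nearest point of $\Sigma$, and put $\rho(z)=|z-\pi|$. For $T\le t-s\le T+1$, lemmas 3.3 and 3.4 give

$$|\Phi(t,s)z-\pi-\mu\mathbf e|\le\rho(z)/4,\qquad|\mu|\le C\rho(z).$$

Since $\Sigma$ is $C^1$, the distance from $\pi+\mu\mathbf e$ to $\Sigma$ is at most $\rho(z)/4$ when $z$ is close enough to $(\phi,0)$. Thus, in a neighborhood independent of $s$,

$$\rho(\Phi(t,s)z)\le\rho(z)/2,\qquad\sup_{s\le t'\le t}|\Phi(t',s)z-z|\le C'\rho(z).$$

Summing a geometric series, we see that a solution which comes close enough to $(\phi,0)$ remains in this neighborhood and converges. This is a contradiction. $\square$

A *Lipschitz hypersurface* is a set $\{\zeta+\psi(\zeta)\xi:\ \zeta\perp\xi\}\subset X$, where $\xi\ne0$ and $\psi$ is real-valued and Lipschitz. We call a set *thin* if it is covered by countably many of these.

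Thin sets are meagre. They are Lebesgue null in finite dimension, and null for every Gaussian measure with full support. Indeed, a Lipschitz hypersurface meets every line with direction close to $\xi$ at most once. Such a direction can be chosen in the Cameron–Martin space, and the conditional measures on these lines have no atoms [4].

**Theorem 3.6.** *For each of (P1), (P2), (P3), whether or not the damping is effective, there is a thin set $\mathcal N\subset X$ with the following property. If a solution is quasiconvergent and $z(0)\notin\mathcal N$, then its $\omega$-limit set consists of stable equilibria.*

*Proof.* By lemma 3.1, if the conclusion fails, then the whole $\omega$-limit set is unstable. It is therefore contained in one of the compact sets

$$\mathcal K=\{\phi\in\mathcal S:\ \|\phi\|_V\le j,\ \lambda_1(\phi)\le-1/j\},\qquad j\ge1.$$

We fix $\mathcal K$ and use the constants of lemma 3.3. With $\kappa=\min(c/2,1/(2C))$, define the open cones

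$$\mathcal C_\phi(s)=\{\mu(\mathbf e_\phi(s)+\zeta):\ \mu\ne0,\ |\zeta|<\kappa\}.$$

Choose $T$ with $e^{cT}\ge\max(4,8C)$. If $T\le t-s\le T+1$ and $|\zeta|<\kappa$, then (9) gives

$$L_\phi(t,s)\,\mu(\mathbf e_\phi(s)+\zeta)=\mu'(\mathbf e_\phi(t)+\zeta'),\qquad|\mu'|\ge2|\mu|,\quad|\zeta'|\le\kappa/4. \tag{12}$$

Let $Z(s)$ be the set of states at time $s$ whose solution stays at distance less than $\delta$ from $\mathcal K\times\{0\}$ at all times $t\ge s$. We claim that, for some $\delta>0$ independent of $s$,

$$z,\tilde z\in Z(s),\quad\phi\in\mathcal K,\quad|z-(\phi,0)|<2\delta\quad\Longrightarrow\quad\tilde z-z\notin\mathcal C_\phi(s). \tag{13}$$

Suppose that $\tilde z-z=\mu(\mathbf e_\phi(s)+\zeta)$ with $\mu\neq0$ and $|\zeta|<\kappa$. The velocity component of this vector has norm at least $c|\mu|/2$. Both velocities have norm less than $\delta$, so

$$|\mu|\le4\delta/c. \tag{14}$$

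In particular, both points are within $O(\delta)$ of $(\phi,0)$.

Pick $t\in\mathbb T\cap[s+T,s+T+1]$. For small $\delta$, lemma 3.4 and (12) give

$$\Phi(t,s)\tilde z-\Phi(t,s)z=\mu'(\mathbf e_\phi(t)+\zeta''),\qquad|\zeta''|\le\kappa/2.$$

Choose $\phi'\in\mathcal K$ with $|\Phi(t,s)z-(\phi',0)|<\delta$. By lemma 3.4, $\|\phi'-\phi\|_V=O(\delta)$. For small $\delta$ we therefore have $|\mathbf e_{\phi'}(t)\mp\mathbf e_\phi(t)|\le\kappa/4$ for one choice of sign.

We are now in the same situation at time $t$, with $\phi'$ in place of $\phi$ and with $|\mu|$ at least doubled. Iterating contradicts (14). This proves (13).

Cover $Z(s)$ by finitely many balls of radius $2\delta$ centered on $\mathcal K\times\{0\}$. Let $Z$ be the part of $Z(s)$ in the ball centered at $(\phi,0)$. We show that $\Phi(s,0)^{-1}(Z)$ is thin.

Let $z_*$ belong to the domain of $\Phi(s,0)$. By proposition 2.3, some $\xi\in X$ satisfies $D\Phi(s,0)(z_*)\xi\in\mathcal C_\phi(s)$. By continuity of the derivative, there are a ball $U$ around $z_*$ and $\kappa'>0$ such that, for $z,\tilde z\in U$,

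$$\tilde z-z=\mu(\xi+\zeta),\quad\mu\ne0,\quad|\zeta|<\kappa'\quad\Longrightarrow\quad\Phi(s,0)\tilde z-\Phi(s,0)z\in\mathcal C_\phi(s).$$

Write the difference of two points of $U\cap\Phi(s,0)^{-1}(Z)$ as $\mu\xi+\zeta^\perp$ with $\zeta^\perp\perp\xi$. By (13), $\kappa'|\mu|\le|\zeta^\perp|$. So this set is the graph of a Lipschitz function on a subset of $\xi^\perp$, and that function has a Lipschitz extension to $\xi^\perp$. Countably many balls $U$ suffice.

Finally, let $\mathcal N$ be the union of the sets $\Phi(s,0)^{-1}(Z(s))$, over all $j$ and over a sequence of times $s\to\infty$. $\square$

We can now state our main result.

**Theorem 3.7.** *Assume (3) and (4), as holds for every wave equation of example 2.1. Assume that the damping is effective, and let $\mathcal N$ be the thin set of theorem 3.6.*

*1. For (P1) and (P2), every bounded global solution with $z(0)\notin\mathcal N$ satisfies*

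$$\lim_{t\to\infty}\ \|v(t)\|+\|u(t)-\phi\|_V=0$$

*for some stable equilibrium $\phi$. For (P3), the same holds for every quasiconvergent solution with $z(0)\notin\mathcal N$.*

*2. For (P1) and (P2), if $F(u)\to\infty$ as $\|u\|_V\to\infty$, then all solutions are global and bounded, and the initial data of convergent solutions contain an open dense subset of $X$.*

*Proof.* A stable equilibrium has $\lambda_2>0$ by (4). Point 1 thus follows from proposition 2.4, theorem 3.6 and proposition 3.5.

For point 2, (7) shows that solutions are global, and uniformly bounded for bounded sets of data. The limit energy

$$E_\infty=\inf_tE\circ\Phi(t,0)$$

is upper semicontinuous. Its points of continuity therefore form a residual set, and those outside $\mathcal N$ are dense. Let $z(0)$ be such a point, so that $z(t)\to(\phi,0)$ with $\phi$ stable. It suffices to prove that, if $z_j(0)\to z(0)$, then $z_j$ converges for large $j$.

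Choose $T_j\to\infty$ in $\mathbb T$ so slowly that $\sup_{t\le T_j+4}|z_j(t)-z(t)|\to0$. Both $E(z_j(T_j))$ and $E_\infty(z_j(0))$ tend to $F(\phi)$. By proposition 2.4, every sequence $(z_j(r_j))$ with $r_j\ge T_j$ is precompact, and its cluster points are equilibria. The set $\mathcal K$ of all these cluster points is closed and bounded, hence compact, and

$$\sup_{t\ge T_j}\operatorname{dist}(z_j(t),\mathcal K\times\{0\})\longrightarrow0. \tag{15}$$

The set $\mathcal K$ is connected. Indeed, the paths $(z_j(t))_{t\ge T_j}$ start at points tending to $(\phi,0)$. They are continuous for (P1). For (P2) their jumps tend uniformly to $0$ in $H\times H$, hence in $X$ by (15). A separation of $\mathcal K$ into two compact sets would thus contradict (15).

By lemma 3.1, $\mathcal K$ consists of stable equilibria. Hence $\lambda_2>0$ at all equilibria near $\mathcal K$. By (15), proposition 3.5 applies to $z_j$ for large $j$. $\square$

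**Remark 3.8.** Hypersurfaces cannot be avoided in point 1. For constant damping, the stable manifold of a hyperbolic equilibrium of Morse index one has codimension one. For (P3), whether bounded solutions are quasiconvergent is a question of compactness and unique continuation (see [18]), which we do not address.

## 4 Slow damping: an open set of non-convergent solutions

When $a$ tends to $0$, theorem 3.6 remains valid. Among generic quasiconvergent solutions, the only possible obstruction to convergence is then a continuum of stable equilibria. We show that this obstruction occurs. In this section,

$$a:[0,\infty)\to(0,\infty)\text{ is non-increasing},\qquad a(t)\ge c_0(1+t)^{-\beta},\quad c_0>0,\ 0<\beta<1. \tag{16}$$

**Theorem 4.1.** *Assume (16) and $a(t)\to0$. There is $f\in C^\infty(\mathbb R)$ such that*

$$f=0\ \text{ on }[-1,1],\qquad uf(u)>0\ \text{ for }|u|>1,\qquad f(u)=u\ \text{ for }|u|\ge4,$$

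*and there is an open ball $U\subset H^1(0,1)\times L^2(0,1)$, with the following property. For every solution of*

$$u_{tt}+a(t)u_t-u_{xx}+f(u)=0,\qquad u_x(t,0)=u_x(t,1)=0, \tag{17}$$

*starting in $U$, the $\omega$-limit set is the whole segment of constant states $[-1,1]\times\{0\}$.*

We construct $f$ by induction. At each stage the solutions are nearly at rest, close to one end of the segment. A very weak force carries them to a narrow drop of the potential. They reach it so late that a tiny drop sends them to the other end. A bottleneck on the way ensures that they all meet nearly the same damping when they fall.

*Proof.* **Step 1: notation.** Put

$$\alpha(t)=\int_0^ta,\qquad\Gamma(t)=\int_t^\infty e^{\alpha(t)-\alpha(r)}\,dr,\qquad\tau(t)=\int_0^t\Gamma.$$

By (16), $\Gamma$ is non-decreasing and $1/a\le\Gamma\le C(1+t)^\beta$. Also $\dot\Gamma=a\Gamma-1$, and $\Gamma e^{-\alpha}$ decreases to $0$.

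Since $\Gamma/\sqrt\tau=2(\sqrt\tau)'$ and $\sqrt\tau=o(t)$, we have $\liminf\Gamma^2/\tau=0$. Let $T_k$ minimize $\Gamma^2/\tau$ on $[1,k]$. Then $T_k\to\infty$ and

$$\frac{\Gamma(T_k)^2}{\tau(T_k)}\to0,\qquad\sqrt{\frac{\tau(t)}{\tau(T_k)}}\le\frac{\Gamma(t)}{\Gamma(T_k)}\le1\quad(1\le t\le T_k). \tag{18}$$

For a solution of (17), set

$$y=\int_0^1u\,dx,\qquad w=u-y,\qquad J^2=\|w_t\|^2+\|w_x\|^2,\qquad\xi=y+\Gamma\dot y.$$

Then $\|w\|_\infty\le J$ and

$$\Gamma\dot y=\xi-y,\qquad\dot\xi=-\Gamma\int_0^1f(u)\,dx. \tag{19}$$

Apply lemma 3.2 to $w$ on $[s,t]$, with $b_0=a(t)$. It provides $c_1>0$ such that

$$\|f'\|_\infty\le c_1a(t)\quad\Longrightarrow\quad J(t)\le2e^{-c_1a(t)(t-s)}J(s). \tag{20}$$

We call the motion *free* when $f(u)$ vanishes along it. In a free motion $\xi$ is constant, $y$ tends monotonically to $\xi$, and $J\to0$. These convergences are uniform for bounded sets of data.

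**Step 2: the induction.** Let $\ell_n=4^{-n}$ and $p_n=(-1)^n(1+2\ell_n)$. We construct smooth, globally Lipschitz functions $f_n$, with $uf_n(u)\ge0$, satisfying:

$(\mathrm I_n)$ *$f_n(u)=0$ for $|u|\le1+3\ell_n$, and after some common time all solutions for $f_n$ starting in $U$ satisfy $\|u(t)-p_n\|_\infty\le\ell_n/4$.*

Take $f_1$ vanishing exactly on $[-7/4,7/4]$ and equal to $u$ for $|u|\ge2$. By the description of free motion, $(\mathrm I_1)$ holds for a small ball $U$ around $(p_1,0)$.

Assume $(\mathrm I_n)$. By symmetry we may suppose $p_n<0$. Until step 6 we measure $u$ from $p_n$, and we write $\ell=\ell_n$. Then $f_n$ vanishes on $[-\ell,2+5\ell]$, and the next target is $p=2+5\ell/2$. Put $y_0=3\ell/4$ and $\Lambda=p-y_0\in[2,3]$.

Let $\delta=\ell/C_0$, where $C_0$ is a large absolute constant. All constants in the symbols $O(\delta)$ below are absolute. Choose a smooth $\chi\ge0$, positive exactly on $(-2,\ell)$, such that, with $\Theta(y)=\int_0^y1/\chi$,

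$$|\Theta|\le\delta\ \text{ on }[-\ell/2,\ell/2],\qquad\Theta(y_0)=1,\qquad\chi=1\ \text{ on }[y_0,y_0+\delta].$$

Choose a smooth $\psi\ge0$, supported in $(y_0,y_0+\delta)$, with $\int\psi=1$. Take $\delta'\in(0,\delta)$ such that

$$|\chi(y)/\chi(y')-1|\le\delta\qquad\text{for }y,y'\in[-\ell/2,\,y_0+\delta],\quad|y-y'|\le\delta'.$$

By $(\mathrm I_n)$ we can fix $s=s_n\ge s_{n-1}+1$ (with $s_0=0$) such that $\Gamma(s)\ge1/\delta$ and all the solutions under consideration satisfy

$$|y(s)|\le\ell/4,\qquad J(s)+|\xi(s)-y(s)|\le\delta'/4.$$

For large $k$, write $T=T_k$ and $\Gamma_*=\Gamma(T)$, and define

$$\eta=\frac{1+10\delta}{\tau(T)},\qquad R=\eta\chi+\frac{\Lambda^2}{2\Gamma_*^2}\,\psi,\qquad f_{n+1}=f_n-R.$$

The symbol $o(1)$ will refer to $k\to\infty$, uniformly on $U$, with the earlier choices fixed. We have $\eta\Gamma_*^2=o(1)$, and $R\to0$ with all its derivatives. By Gronwall's lemma, the solutions for $f_{n+1}$ satisfy

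$$|y(s)|\le\ell/3,\qquad J(s)+|\xi(s)-y(s)|\le\delta'/2.$$

From time $s$ on, we study the equation with nonlinearity $-R$ alone. We check in step 5 that its solution stays where $f_n=0$.

Since $R\ge0$, both $\xi$ and $e^\alpha\dot y$ are non-decreasing. By (19), $\xi$ and $y$ stay above $-\ell/2$. On $[s,T]$ we have $a\ge1/\Gamma_*$, while $\|R'\|_\infty\le C\Gamma_*^{-2}$. Thus (20) applies and gives $J\le\delta'$, together with

$$\ddot y+a\dot y=R(y)+\varepsilon(t),\qquad|\varepsilon(t)|\le C\Gamma_*^{-2}e^{-ct^{1-\beta}},\qquad\int_s^T\Gamma|\varepsilon|=o(1). \tag{21}$$

Here $c$ and $C$ do not depend on $k$.

**Step 3: the slow drift.** Let $t_1$ be the first time at which $y=y_0$, or $T$ if there is no such time before $T$. On $[s,t_1]$ we have $R(y)=\eta\chi(y)$.

We solve (21) for $\dot y$. We use the bounds $\Gamma(t)e^{\alpha(r)-\alpha(t)}\le\Gamma(r)$ for $r\le t$, and $\int_s^te^{\alpha(r)-\alpha(t)}dr\le1/a(t)\le\Gamma_*$. This gives

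$$|\xi-y|\le\delta'/2+\eta\Gamma_*^2\|\chi\|_\infty+o(1)\le\delta'.$$

Now

$$\frac d{dt}\Theta(\xi)=\Gamma\,\frac{\eta\chi(y)+\varepsilon}{\chi(\xi)},$$

so $|\Theta(\xi(t))-\eta\tau(t)|\le3\delta$ on $[s,t_1]$. Since $\Theta(\xi)\le1+\delta$ there, we must have $t_1<T$. Consequently $y(t_1)=y_0$ and $\dot y(t_1)\ge0$, so $\xi(t_1)\ge y_0$ and

$$1-3\delta\le\eta\tau(t_1)\le1+4\delta. \tag{22}$$

From then on, $\dot y\ge0$.

Since $\tau(t_1)\le t_1\Gamma_*$, (22) shows that $t_1/\Gamma_*\to\infty$. On a subinterval of $[0,T]$ of length $\Gamma_*$, the function $\eta\tau$ varies by $o(1)$. Hence (18) and (22) give

$$\Gamma=(1+O(\delta))\Gamma_*\qquad\text{on }[t_1-\Gamma_*,T]. \tag{23}$$

Integrate $a\Gamma=1+\dot\Gamma$ on $[t_1-\Gamma_*,t_1]$. As $a$ is non-increasing, we obtain

$$a(t_1)\le4/\Gamma_*. \tag{24}$$

**Step 4: the fall.** Let $t_2$ be the first time at which $y=y_0+\delta$. Between $t_1$ and $\min(t_2,T)$ we have $\dot\xi\ge\Gamma(\eta-|\varepsilon|)$. If $t_2$ has not occurred once $\eta\tau$ has increased by $3\delta$, then $\xi\ge y_0+2\delta$. In that case $\dot y\ge\delta/\Gamma_*$, and $t_2$ occurs within a further time $\Gamma_*$. Therefore $\eta\tau(t_2)\le1+8\delta$, and $t_2<T$.

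Put $\nu=\Gamma_*\dot y$. Multiplying (21) by $\dot y$, we get for $t\in[t_1,t_2]$

$$\nu(t)^2=\nu(t_1)^2+\Lambda^2\int_{y_0}^{y(t)}\psi+2\Gamma_*^2\int_{t_1}^t(\eta+\varepsilon)\dot y-2\Gamma_*\int_{t_1}^ta\nu\dot y.$$

We have $0\le\nu(t_1)\le2\delta$. The third term is $o(1)$, because $\int\dot y\le\delta$ and $t_1\to\infty$. Hence $\nu\le4$. By (24), the last term then has absolute value at most $32\delta$. It follows that $\nu(t_2)=\Lambda+O(\delta)$, and (23) gives

$$\xi(t_2)=y_0+\Lambda+O(\delta)=p+O(\delta).$$

We fix $C_0$ so large that $|\xi(t_2)-p|\le\ell/64$.

**Step 5: the landing.** After $t_2$ we have $\xi\ge2$. So $\dot y\ge1/\Gamma_*$ as long as $y\le1$ and $t\le T$. Thus $y$ reaches $1$ at a time $t_3\le t_2+\Gamma_*<T$. On $[t_2,t_3]$ we have $\psi(y)=0$, so $\xi$ changes by $o(1)$ and $|\xi(t_3)-p|\le\ell/32$.

Since $J(t_3)\le\delta$ and $R$ vanishes on $[\ell,\infty)$, the motion is free after $t_3$. For all $t\ge s$ we have obtained

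$$-\ell/2\le y\le p+\ell/32,\qquad J\le2\delta,\qquad|\dot y|\le3/\Gamma(s)\le3\delta. \tag{25}$$

Hence $u$ stays in $[-\ell,2+5\ell]$, where $f_n=0$. By uniqueness, it is the solution for $f_{n+1}$. It tends to $\xi(t_3)$ uniformly on $U$, and $\ell/32<\ell_{n+1}/4$. This proves $(\mathrm I_{n+1})$.

**Step 6: the limit.** We return to the original coordinate. At stage $n$, take $k$ so large that $\|f_{n+1}-f_n\|_{C^n}\le2^{-n}$, and that the solutions starting in $U$ change by at most $2^{-n}$ in $X$ on $[0,s_n]$. Then $f=\lim f_n$ is smooth. The choice of $f_1$ and of the supports of the functions $\chi$ gives the stated properties of $f$.

On $[0,s_n]$, a solution for $f$ is within $2^{1-n}$ of the corresponding solution for $f_n$. Applying this and (25) on each interval $[s_n,s_{n+1}]$, we see that it approaches $[-1,1]\times\{0\}$. At time $s_n$ it is within $O(2^{-n})$ of $(p_n,0)$. Its $\omega$-limit set is therefore a connected subset of the segment which contains both ends. $\square$

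Theorems 3.7 and 4.1 together give the following criterion.

**Corollary 4.2.** *Let $a$ satisfy (16). The following assertions are equivalent.*

*1. $\lim_{t\to\infty}a(t)>0$.*

*2. For every wave equation of example 2.1 with coercive $F$, the initial data of convergent solutions contain an open dense set.*

*3. For every such equation, these data are dense.*

**Remark 4.3.** Multiplying the stationary equation by $u$ shows that the equilibria of (17) are the constants in $[-1,1]$. Thus $\mathcal S=\operatorname{argmin}F$, as assumed in [13, 16]. The spatially constant data in $U$ give an open set of non-convergent solutions of the scalar equation $\ddot u+a(t)\dot u+f(u)=0$. The Łojasiewicz hypothesis of [13] therefore cannot be omitted, even in dimension one and for generic data. For the same $f$, every solution converges when the damping lies between two positive constants, by propositions 2.4 and 3.5. We have proved theorem 4.1 in continuous time only.

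## References

[1] C. Baesens and R.S. MacKay, A novel preserved partial order for cooperative networks of units with overdamped second order dynamics, and application to tilted Frenkel–Kontorova chains. Nonlinearity **17** (2004), 567–580.

[2] J.M. Ball, Global attractors for damped semilinear wave equations. Discrete Contin. Dyn. Syst. **10** (2004), 31–52.

[3] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. SIAM J. Control Optim. **30** (1992), 1024–1065.

[4] V.I. Bogachev, Gaussian measures. American Mathematical Society (1998).

[5] P. Brunovský and G. Raugel, Genericity of the Morse–Smale property for damped wave equations. J. Dynam. Differential Equations **15** (2003), 571–658.

[6] A. Cabot, H. Engler and S. Gadat, On the long time behavior of second order differential equations with asymptotically small dissipation. Trans. Amer. Math. Soc. **361** (2009), 5983–6017.

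[7] A. Cabot and P. Frankel, Asymptotics for some semilinear hyperbolic equations with non-autonomous damping. J. Differential Equations **252** (2012), 294–322.

[8] G.A. Enciso, M.W. Hirsch and H.L. Smith, Prevalent behavior of strongly order preserving semiflows. J. Dynam. Differential Equations **20** (2008), 115–132.

[9] K.-J. Engel and R. Nagel, One-parameter semigroups for linear evolution equations. Springer (2000).

[10] X. Goudou and J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case. Math. Program. **116** (2009), 173–191.

[11] J.K. Hale and G. Raugel, Convergence in gradient-like systems with applications to PDE. Z. Angew. Math. Phys. **43** (1992), 63–124.

[12] A. Haraux and M.A. Jendoubi, Convergence of bounded weak solutions of the wave equation with dissipation and analytic nonlinearity. Calc. Var. Partial Differential Equations **9** (1999), 95–124.

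[13] A. Haraux and M.A. Jendoubi, Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. Evol. Equ. Control Theory **2** (2013), 461–470.

[14] M.W. Hirsch, Stability and convergence in strongly monotone dynamical systems. J. Reine Angew. Math. **383** (1988), 1–53.

[15] T. Horsin and M.A. Jendoubi, Non-genericity of initial data with punctual ω-limit set. Arch. Math. **114** (2020), 185–193.

[16] T. Horsin and M.A. Jendoubi, Asymptotic behavior of an adapted implicit discretization of slowly damped second order dynamical systems.

[17] M.A. Jendoubi and P. Poláčik, Non-stabilizing solutions of semilinear hyperbolic and elliptic equations with damping. Proc. Roy. Soc. Edinburgh Sect. A **133** (2003), 1137–1153.

[18] R. Joly and C. Laurent, Stabilization for the semilinear wave equation with geometric control condition. Anal. PDE **6** (2013), 1089–1119.

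[19] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points. Math. Program. **176** (2019), 311–337.

[20] P.-L. Lions, Structure of the set of steady-state solutions and asymptotic behaviour of semilinear heat equations. J. Differential Equations **53** (1984), 362–386.

[21] A.-A. Muşat and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782 (2026).

[22] P. Poláčik, Convergence in smooth strongly monotone flows defined by semilinear parabolic equations. J. Differential Equations **79** (1989), 89–110.

[23] P. Poláčik and I. Tereščák, Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. J. Dynam. Differential Equations **5** (1993), 279–303.

[24] P. Takáč, Domains of attraction of generic ω-limit sets for strongly monotone discrete-time semigroups. J. Reine Angew. Math. **423** (1992), 101–173.
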